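# Extracting Polynomial-Size Decision Trees under Gaussian Inputs Takes More than Quasi-Polynomial Time, Assuming Randomized ETH

Claude

*Autonomous unpublished manuscript*

A blackbox model is often explained by a small decision tree, fitted on inputs drawn from a simple generative model. Suppose that a faithful tree with $s$ leaves exists. One would hope to find a faithful tree efficiently, perhaps at the price of polynomially many more leaves. We show that this is impossible in the worst case, assuming the randomized exponential time hypothesis (ETH). The result holds for standard Gaussian inputs and for blackboxes that are themselves decision trees, given in full. Even if some $s$-leaf tree has 99% fidelity, no quasi-polynomial-time algorithm can always find a tree with 52% fidelity and $s^{C}$ leaves, for any constant $C$. More precisely, for every $\eta>0$ there is $c>0$ such that $s^{2^{(\log\log s)^c}}$ leaves cannot be achieved in time $\exp\exp((\log\log s)^{2-\eta})$. In contrast, near-optimal $s$-leaf trees can be found in almost polynomial time on uniform binary features. Our proof turns a decision tree into the prover of an interactive argument, in which rare threshold events serve as a hash function.

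*Key words*: interpretability, model extraction, decision trees, hardness of approximation

## 1. Introduction

Bastani, Bastani and Kim (BBK) propose that a domain expert audit a blackbox model by reading a decision tree that imitates it. They fit a mixture of axis-aligned Gaussians to the inputs, label fresh samples with the blackbox, and grow the tree greedily. They prove that, as the number of samples grows, the result converges to the exact greedy tree. This removes statistical error, but it does not compare the greedy tree with the best tree. An audit depends on that comparison, because the expert needs a tree that is both small and faithful.

There are reasons to expect a guarantee. Optimal trees are hard to find under adversarial distributions, but here the distribution is simple and known. The algorithm may query the blackbox anywhere. One may also give up some simplicity, and ask for $s^2$ or $s^{100}$ leaves when $s$ would suffice. We show that, in the worst case, these concessions together are not enough.

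### 1.1. Contributions

**Theory.** Assuming randomized ETH, we rule out quasi-polynomial-time extraction of polynomial-size trees under a single standard Gaussian (Theorem 2). This holds when the optimal error is at most any fixed $\epsilon>0$ and the algorithm only has to achieve error $1/2-2\epsilon$. It covers every splitting criterion, every sampling strategy and every non-greedy search.

**Construction.** A tree with polynomially many more leaves can afford to read many times more information on each input. Our reduction withstands this in three steps. First, rare features let a tree commit to a witness that is much longer than the logarithm of its size. Second, a nested schedule of challenges makes it expensive to revise a commitment. Third, a recursive address structure forces the tree to take part, although the blackbox never sees the tree's choices.

### 1.2. Related Work

**Algorithms.** On uniform binary features, Blanc et al. (2022) find an $s$-leaf tree with error within $\epsilon$ of optimal in time $\tilde O(d^2)(s/\epsilon)^{O(\log((\log s)/\epsilon))}$. Guarantees for greedy induction allow many more leaves. Blanc et al. (2020) obtain $s^{\tilde O((\log s)/\epsilon^2)}$ leaves for monotone blackboxes. Soltani Moakhar et al. (2026) treat binary product distributions and name continuous features as a next step. Our result separates Gaussian features from uniform binary ones, even when the output may have superpolynomial size.

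**Lower bounds.** The closest results are those of Koch et al. (2023a, 2024a). They show that learning an optimal-size tree with queries is NP-hard. They also rule out a size blowup of $2^{(\log s)^{\beta}}$ for $\beta<1$, unless SAT has randomized quasi-polynomial algorithms. Their targets are exactly small trees, but their reductions choose the input distribution. Lower bounds for learning from random examples allow larger blowups, with time bounds that are at most quasi-polynomial (Koch et al. 2023b, 2024b). We fix the distribution, reveal the whole blackbox, allow a superpolynomial blowup, and exceed quasi-polynomial time.

**Techniques.** Several ingredients are borrowed.

- Hashing a long proof and opening a small part of it follows Kilian (1992). We eliminate one variable per round, as in Lund et al. (1992).
- Many sequential challenges, one of which must be undisturbed, appear in Richardson and Kilian (1999).
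- List assignments on products of constraints appear in Barto and Kozik (2022). Our analysis conditions on a few answers, in the spirit of Feige and Kilian (2000) and Raghavendra and Tan (2012).
- Conjunctions are used to force a vertex cover by Allen et al. (2017) and Koch et al. (2023a).
- Storing a value at an address that must first be computed is the cheat-sheet idea of Aaronson et al. (2016).

## 2. Problem Formulation

Logarithms are base 2, and $[k]=\{1,\dots,k\}$.

**Definition 1.** A *decision tree* on $\mathbb R^d$ has tests $x_i\le t$ at its internal nodes and labels in $\{0,1\}$ at its leaves. Its *error* on $f:\mathbb R^d\to\{0,1\}$ is $\Pr_{x\sim\mathcal N(0,I_d)}[T(x)\ne f(x)]$, and its *fidelity* is one minus its error. We write $\mathrm{opt}_s(f)$ for the infimum of the error over trees with at most $s$ leaves.

**Assumption 1.** No randomized algorithm decides satisfiability of 3CNF formulas $\varphi$ in time $2^{|\varphi|^{o(1)}}$.

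Randomized ETH implies Assumption 1.

**Binary features.** We work with independent binary features, where feature $i$ equals 1 with probability $p_i$, its *bias*. A *fair* feature has bias $1/2$. To return to Gaussians, we replace feature $i$ by $\mathbb I[x_i>t_i]$, where $t_i$ is rational and $|\Pr[x_i>t_i]-p_i|\le\delta/d$.

**Lemma 1.** *This replacement changes the least error of an $s$-leaf tree by at most $\delta$.*

*Proof.* The two laws of the bits are within total variation distance $\delta$, and a tree on the bits is a tree on $x$. Conversely, generate $x_i$ by drawing one value from each side of $t_i$ and letting bit $i$ select between them. Fix the drawn values. Every test on $x_i$ is then constant or a test of bit $i$. Some fixing does not increase the error. □

We assume that no path reads a feature twice. The *surprisal* of a node is $-\log$ of the probability of reaching it. It is the sum of $-\log$ of the probabilities of the values read along its path.

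We use two published results, with a common constant $\gamma>0$.

**Fact 1** (PCP theorem; Arora et al. 1998). A polynomial-time map sends satisfiable 3CNF formulas to satisfiable ones. It sends unsatisfiable formulas to formulas in which every assignment violates at least a $\gamma$ fraction of the clauses.

**Fact 2** (Assignment testers; Dinur 2007). A polynomial-time map sends a Boolean circuit to a 3CNF formula on the circuit's inputs and auxiliary variables, with the following properties. Every accepted input extends to a satisfying assignment. If an input has relative Hamming distance at least $\delta$ from every accepted input, then every extension violates at least a $\gamma\delta$ fraction of the clauses.

We also use the following counting bound twice.

**Lemma 2.** *Consider sets of measure 1 whose pairwise intersections have measure at most $\nu$. Let $A$ have measure at most $\theta\in\mathbb N$, where $(4\theta+1)\nu\le1/2$. Then at most $4\theta$ of the sets meet $A$ in measure at least $1/2$.*

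*Proof.* If $k=4\theta+1$ of them did, then $A$ would have measure at least $k/2-\binom k2\nu\ge k/4>\theta$. □

## 3. Constructing the Blackbox

Fix $\eta\in(0,1)$ and let $\kappa=\lceil20/\eta\rceil$. For an integer $\lambda$, set

$$r=\lambda^\kappa,\quad m=2^{r\lambda^2},\quad N=m^r,\quad R=2^\lambda,\quad J=2r+1,\quad K=R^2,\quad S=K^J.$$

Apply Fact 1 to the input formula $\varphi$. Take the least $\lambda$ for which $N$ bounds $|\varphi|$ and the size of the resulting formula. Then $\log N=\lambda^{2\kappa+2}=O(\log|\varphi|)$. Repeat clauses evenly until there are exactly $N$, which leaves a gap of at least $\gamma/2$. All asymptotics are as $\lambda\to\infty$. Note that $S(16R)^J=m^{o(1)}$.

### 3.1. An Interactive Argument from Rare Features

Let $\mathbb F$ be the field of size $m^7$, with subsets $\mathbb F_0$ of size $m^2$ and $\mathbb F_1$ of size $m$. We identify the formula's variables with points of $\mathbb F_1^r$. Let $\mathcal G_t$ be the set of polynomials in $X_t,\dots,X_r$ of individual degree less than $m$, viewed as functions on $\mathbb F^r$. Thus $\mathcal G_{r+1}$ consists of the constants.

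**Rare features.** These have bias $p=2^{-\ell}$, where $\ell$ is chosen in §3.3. The *volume* of a set of rare features is $p/m^2$ times its cardinality, so a set of volume 1 contains $m^2$ ones on average.

The rare features are divided into *cells* $(t,\alpha,b)\in[r]\times\mathbb F_0\times[m^5]$. Each cell is divided into *classes* $(z,a)\in\mathbb F^r\times\mathbb F$, each of volume $|\mathbb F|^{-r}$. A cell therefore has volume $m^7$. A class is *occupied* if it contains a one.

The *graph* of $g\in\mathcal G_{t+1}$ in a cell $(t,\alpha,b)$ consists of the classes $(z,g(z))$ and has volume 1. The occupied classes on the graph serve as a hash of $g$. The *sample* of a cell is the set of classes containing its first $2m^9$ ones, in a fixed order of the features (or all its ones, if there are fewer).

**Protocol.** A *claim at level $t$* is a pair $(z,u)$, where $z\in\mathbb F^r$ and $u$ is a univariate polynomial of degree less than $m$. A polynomial $g\in\mathcal G_t$ *satisfies* it if $g(z_1,\dots,z_{t-1},X,z_{t+1},\dots,z_r)=u(X)$.

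The protocol has $J$ rounds. Each consists of a prover message followed by a uniform public coin. The prover may read rare features at any time. For $t=1,\dots,r$:

1. The prover sends a set $D(t,\alpha,b)$ of at most $2m^2$ classes for every $\alpha$ and $b$. If $t=1$, the coin is a list of $m^2$ independent clauses. Otherwise, it is $b_{t-1}\in[m^5]$.
2. The prover sends a set $L_t$ of at most $m^{10}$ claims at level $t$. The coin is $\alpha_t\in\mathbb F_0$.

In the last round, the prover sends a constant $w^*\in\mathbb F$, and the coin is $b_r\in[m^5]$.

**Verification.** The verifier receives the samples of the $r$ cells $(t,\alpha_t,b_t)$. It forms *demands* on an unknown polynomial $g$.

- At level 1, each sampled clause demands that, at one of its variables $z$, the value $g(z)$ is the bit that makes the corresponding literal true.
- At level $t+1$, each $(z,u)\in L_t$ demands $g(z)=u(\alpha_t)$. Each class $(z,a)$ in the sample of $(t,\alpha_t,b_t)$ but outside $D(t,\alpha_t,b_t)$ demands $g(z)\ne a$.

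A claim $(z,u)$ at level $t$ *answers* a demand if the value $g(z)=u(z_t)$ fulfills it. The verifier accepts if, for each $t\le r$, every demand at level $t$ is answered by a claim in $L_t$, and $w^*$ meets all demands at level $r+1$.

The *public data* consists of the coins and the samples. A *transcript* $Y$ consists of the $J$ messages, written in a fixed format of $\mu=m^{O(1)}$ bits. We write $Y^{(j)}$ for $Y$ with all messages after the $j$th set to zero. For fixed public data, acceptance is computed by a circuit of size $m^{O(1)}$.

### 3.2. A Covering Game

A tree cannot send messages, so we represent messages by weighted *resources* that it acquires. A set of resources *satisfies* a monotone formula over resources if setting exactly these resources to true makes the formula true.

**Schedule.** Take a complete $K$-ary tree of depth $J$. Its leaves, numbered $1,\dots,S$ from left to right, are the *stages*. Every node at depth $j\ge1$ holds an independent coin for round $j$. The path to stage $\sigma$, together with the rare features, determines public data for one run of the protocol. All stages use the same rare features. Let $\sigma(j)$ be the first stage below the depth-$j$ node on this path.

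**Tables.** Let $\Sigma$ be the field of size $R^3$. We use a code $E:\{0,1\}^\mu\to\Sigma^M$, with $M=m^{O(1)}$, in which distinct codewords agree in at most a $2/R^3$ fraction of positions. To obtain it, view $Y$ as a polynomial of degree less than $\mu$ over the smallest extension $\Sigma'$ of $\Sigma$ of size at least $\mu R^3$. Then list $\psi(Y(x))$ for all $x\in\Sigma'$ and all $\Sigma$-linear maps $\psi:\Sigma'\to\Sigma$.

Each schedule node at depth $j<J$ has a *table* of resources $(e,a)\in[M]\times\Sigma$, each of weight $K^{-j}/M$. Given a resource set $A$, the table's *list* consists of those $Y$ for which $A$ contains at least half of the resources $(e,E(Y)_e)$. The table at depth $j-1$ is meant to hold $Y^{(j)}$.

**Checking two tables.** Let $P(Y,Y')$ be a predicate with a circuit of size $m^{O(1)}$, and fix two tables, possibly equal. Apply Fact 2 to a circuit that accepts exactly the binary representations of the pairs $(E(Y),E(Y'))$ satisfying $P$.

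Group the input bits into $2M$ *variables* over $\Sigma$. Regard each auxiliary bit as the first bit of a further variable over $\Sigma$. A *constraint* is a triple consisting of a clause, a position of the first table, and a position of the second table. It has five *slots*, holding the clause's three variables and the variables of the two positions. A *local solution* assigns values to these variables so that the clause is true. Let $\pi$ be the law of the variable in a uniform slot of a uniform constraint.

Set $k=2\lambda^4$. For $1\le h\le k$, introduce a *proof resource* $(v_1,\dots,v_h;a_1,\dots,a_h)$ for all variables $v_i$ in the support of $\pi$ and all $a_i\in\Sigma$. Its *mass* is $\prod_i\pi(v_i)$. Define

$$\Psi_P=\bigwedge_{c_1,\dots,c_k}\ \ \bigvee_{\beta_1,\dots,\beta_k}\ \ \bigwedge\big(\text{resources required by }(c_i,\beta_i)_{i\le k}\big),$$

where the $c_i$ range over constraints and $\beta_i$ ranges over local solutions of $c_i$. The required resources are the following.

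- For each $i$, the two table resources given by the positions in $c_i$ and their values under $\beta_i$.
- For every ordered sequence of distinct indices in $[k]$ and every choice of one slot from each corresponding constraint, the proof resource that records these variables and their values under the respective $\beta_i$.

**Stage formulas.** Fix a stage $\sigma$ and its public data. Let $P_{e,a,j}(Y,Y')$ state that $Y$ is accepted, $E(Y)_e=a$, and $Y'=Y^{(j)}$. We apply it to the tables at depths $J-1$ and $j-1$ on the path to $\sigma$. Define

$$\Phi_\sigma=\bigwedge_{e\in[M]}\ \bigvee_{a\in\Sigma}\ \bigwedge_{j\in[J]}\Psi_{P_{e,a,j}}.$$

Each choice of $\sigma$, public data and $(e,a,j)$ has its own proof resources. The weight of a proof resource is its mass divided by $SMJk$.

Repeat options so that each inner disjunction has $|\Sigma|^{5k}$ of them, and write all disjunctions as balanced trees of binary OR gates. Every root-to-leaf path of $\Phi_\sigma$ then has the same number $D=O(\lambda^5)$ of OR gates. The formula has $2^{O(k\log m)}$ gates, counting its leaves.

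### 3.3. From the Game to a Function

The coins are stored in strings $y_1,\dots,y_S$ of $m^3$ bits each. The string $y_\sigma$ contains the coins of the nodes whose first stage is $\sigma$, and its remaining bits are unused. The *history* $h_\sigma$ consists of $y_1,\dots,y_\sigma$ and the samples of stages $1,\dots,\sigma$. It determines $\Phi_\sigma$.

Choose a power of two $Z=2^{O(r\lambda^6)}$ that bounds $Sm^{11}$, the length of a history, the number of gates of each $\Phi_\sigma$, and the reciprocal of each weight. Set

$$q=Z^{-3},\qquad \Gamma=Z^3,\qquad n=Z^{11},\qquad U=\Gamma n^D,\qquad \ell=U/m^{10},\qquad s=2^{2r^2U}.$$

**Resource blocks.** For every resource $\omega$ and every *copy* $i\in[n]^D$, there is a block of $\lceil\Gamma\,\mathrm{weight}(\omega)\rceil$ fair features. A tree has *acquired* $\omega$ in copy $i$ once it has read more than half of this block.

**Keys.** Fix $\sigma$ and a possible history $h_\sigma$. A gate $g$ of $\Phi_\sigma$ with $j$ OR gates strictly above it has *instances* $(g,i)$ for $i\in[n]^j$. Each instance has a *key*, which is a string defined as follows.

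- The key of a leaf instance is the content of the block of its resource in copy $i$.
- The key of an AND instance is the concatenation of its children's keys at the same index $i$.
- Suppose $g$ is an OR gate with children $g_0,g_1$. For each child instance $(g_b,ii')$, where $i'\in[n]$, and each string $\xi$ of the length of its key, there is a *gate feature* of bias $q$ named $(\sigma,h_\sigma,g_b,ii',\xi)$. It is *live* if $\xi$ is that child instance's key. Let $B_b(i')$ be the value of the live feature. The key of $(g,i)$ is $(B_0(i')B_1(i'))_{i'\in[n]}$.

Either child of an OR gate determines almost all of the key, because $B_b(i')$ is usually zero. Thus the key does not depend on which child a tree chooses.

**Coin blocks.** For each $\sigma\le S$, each possible $h_\sigma$, and each string $\xi$ of the length of the root key, there is a block of $m^3$ fair features named $(\sigma+1,h_\sigma,\xi)$. There is also one initial block.

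**Algorithm 1** The blackbox $f$

```
block 1 ← the initial coin block
for σ = 1, ..., S do
    y_σ ← the content of block σ
    Read the r samples of stage σ, and form h_σ and Φ_σ
    ξ ← the key of the root of Φ_σ
    block σ+1 ← the coin block named (σ+1, h_σ, ξ)
end for
return the first feature of block S+1
```

We call the coin blocks selected by Algorithm 1 the *true* blocks. Constructing $f$ does not require a satisfying assignment.

## 4. Theoretical Guarantees

**Main Results.**

**Theorem 1 (Reduction).** *Fix $\eta\in(0,1)$ and $\epsilon\in(0,1/4)$. There are a constant $c=c(\eta)>0$ and a deterministic algorithm with the following properties. Given a sufficiently long 3CNF formula $\varphi$, the algorithm runs in time $2^{|\varphi|^{o(1)}}$. It outputs integers $d\le s$ with $(\log\log s)^{2-\eta}=o(\log|\varphi|)$, and a decision tree $f$ on $\mathbb R^d$ with at most $s^{\log s}$ leaves. With $s'=s^{2^{(\log\log s)^c}}$:*

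1. *If $\varphi$ is satisfiable, then $\mathrm{opt}_s(f)\le\epsilon$.*
2. *If $\varphi$ is unsatisfiable, then $\mathrm{opt}_{s'}(f)\ge1/2-\epsilon$.*

**Theorem 2 (Hardness of Extraction).** *Let $\eta,\epsilon,c,s'$ be as above. Under Assumption 1, no randomized algorithm solves the following problem in time $\exp\exp((\log\log s)^{2-\eta})$. The input is $s$ and a decision tree $f$ with at most $s$ features, at most $s^{\log s}$ leaves, and $\mathrm{opt}_s(f)\le\epsilon$. With probability at least $2/3$, the output must be a tree with at most $s'$ leaves and error at most $1/2-2\epsilon$.*

For every constant $C$ and large $s$, the time bound exceeds $2^{(\log s)^C}$, and $s'$ exceeds $s^{(\log\log s)^C}$.

### 4.1. Proof Overview

Each layer of the construction has one lemma. They are proved in Appendices A, B and C.

**Lemma 3.** *(a) If $\varphi$ is satisfiable, a deterministic prover is accepted with probability $1-e^{-\Omega(m^2)}$. It reads volume at most $2rm^7$, including the $r$ sampled cells.*

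*(b) If $\varphi$ is unsatisfiable, every prover that reads volume at most $m^9$ is accepted with probability $O(r/m)$.*

The next lemma says that any cheap way through the schedule follows the order of the protocol on some path. There, each message was on a short list before the corresponding coin became available.

**Lemma 4.** *Fix the public data of all stages.*

*(a) Suppose each stage has an accepted transcript, whose $j$th message depends only on the stage's ancestor at depth $j-1$. Then each $\Phi_\sigma$ is satisfied by a resource set determined by that stage's transcript and public data. The union of these sets has weight at most $J+1$.*

*(b) Let $A_1\subseteq\dots\subseteq A_{S+1}$ have weight at most $R$, and suppose $A_{\sigma+1}$ satisfies $\Phi_\sigma$ for every $\sigma$. Then some stage $\sigma$ has an accepted transcript $Y$ with the following property. For every $j\in[J]$, the list under $A_{\sigma(j)}$ of the depth-$(j-1)$ table on its path contains $Y^{(j)}$ and has at most $16R$ entries.*

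The last lemma says that keys cannot be obtained without acquiring resources.

**Lemma 5.** *Let $T$ read at most $2^m$ non-rare features on every path. With probability $1-o(1)$, the following holds for every $\sigma\le S$. Whenever $T$ reads a feature of true block $\sigma+1$, the resources it has acquired in copy $i$ satisfy $\Phi_\sigma$ for all but a $Z^{-2}$ fraction of the copies $i$.*

### 4.2. Proof of Theorem 1

By Lemma 1 with $\delta=1/\lambda$, it suffices to work with binary features.

**Sizes.** We have $\log\log s=O(D\log Z)=O(\lambda^{\kappa+11})$. Since $(\kappa+11)(2-\eta)<2\kappa+2$, this gives $(\log\log s)^{2-\eta}=o(\log|\varphi|)$. With $c=1/(\kappa+12)$, we also have $s'\le s^{\sqrt R}$.

Non-rare features have names of length $O(Z^{12})$, and there are $rm^{16}2^\ell$ rare features. Hence $d\le2^U\le s$. Algorithm 1 reads at most $3Z^2U$ non-rare features. It scans at most $rS$ cells, stopping after $2m^9$ ones in each, and these scans have at most $(m^92^\ell+1)^{2m^9rS}\le2^U$ outcomes. Thus $f$ is a tree with at most $2^{4Z^2U}\le s^{\log s}$ leaves. It can be written down in time polynomial in $s^{\log s}$ and $N$, which is $2^{|\varphi|^{o(1)}}$.

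**The satisfiable case.** Consider the following strategy. At stage $\sigma$, read the true block and compute the transcript of the prover in Lemma 3(a). Stop if it is rejected, which happens at some stage with probability $o(1)$. Otherwise, take the resource set from Lemma 4(a), and compute the root key recursively through gates that this set satisfies.

At an OR instance, choose a satisfied child. For each $i'$, compute that child's key and read its live feature. If the feature is 1, compute the other child's key at index $ii'$ exhaustively, and read its live feature too. We call this a *detour*. Unless it stops, the strategy computes $f$ exactly.

The expected surprisal is the expected sum of the entropies of the features read. We bound its parts.

- Rare features have total volume at most $2rSm^7\le m^8$, and each has entropy at most $p(\ell+2)$. They contribute at most $2U$.
- Resource blocks outside detours contribute at most $2(J+1)U$.
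- Gate features and coin blocks contribute at most $SZn^D+(S+1)m^3\le U$.
- An OR gate with $j$ OR gates above it has at most $n^{j+1}$ opportunities for a detour, each of probability $q$. A detour reads at most $Z\Gamma n^{D-j-1}$ resource features. Over all gates and stages, detours contribute at most $SZ\cdot qZU\le U$.

The total is $O(rU)$. Cut the strategy off at the first node whose surprisal exceeds $r^2U$. By Markov's inequality, this adds error $O(1/r)$. Every leaf now has probability at least $2^{-r^2U-\ell}\ge1/s$. The resulting tree has at most $s$ leaves and error $o(1)$.

**The unsatisfiable case.** Let $T$ have at most $s^{\sqrt R}$ leaves. We show that it reads the feature returned by Algorithm 1 with probability $o(1)$. This suffices. On inputs where $T$ does not read that feature, flipping it preserves probabilities and the output of $T$, but changes $f$.

*Step 1: Budgets.* Cut $T$ off at the first nodes of probability less than $2^{-\lambda}s^{-\sqrt R}$. This affects inputs of total probability at most $2^{-\lambda}$. Every leaf now has surprisal at most $\sqrt R\log s+\lambda+\ell\le RU/8$.

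Each non-rare read adds surprisal at least $q$, so there are at most $RU/q\le2^m$ such reads. The tree also sees at most $Rm^{10}/8$ ones among the rare features. The values of the rare features, in the order read, are independent with bias $p$. Volume $m^9/2$ contains $m^{11}/2$ ones on average. By Chebyshev's inequality, $T$ reads volume at most $m^9/2$ with probability $1-o(1)$.

*Step 2: Order of events.* Define an observer that first reads all resource blocks and gate features. For $\sigma=1,\dots,S+1$, it then does the following.

1. It computes the name of true block $\sigma$. If $T$ has already read a feature of this block, it halts and declares a *collision*.
2. It continues running $T$ until $T$ is about to read a feature of this block, or terminates. Call this time $\tau_\sigma$.
3. It reads the block and, if $\sigma\le S$, the sampled cells of stage $\sigma$.

At time $\tau_\sigma$, true block $\sigma$ is unread, so $y_\sigma$ is uniform given the observer's view. The name of true block $\sigma+1$ contains $y_\sigma$, and the features read by $T$ so far name at most $2^m$ values of $y_\sigma$. Thus a collision occurs with probability at most $S2^{m-m^3}=o(1)$.

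Let $\mathcal E$ be the event that $T$ reads the output feature, there is no collision, the volume bound of Step 1 holds, and the conclusion of Lemma 5 holds. It remains to prove $\Pr[\mathcal E]=o(1)$.

*Step 3: Many copies play the game.* Let $A^i_\sigma$ be the set of resources that $T$ has acquired in copy $i$ by time $\tau_\sigma$. Call $i$ *good* if this sequence meets the hypotheses of Lemma 4(b).

On $\mathcal E$, the tree is about to read true block $\sigma$ at each time $\tau_\sigma$. Indeed, if it had terminated, its reading of the output feature would cause a collision. By Lemma 5, $A^i_{\sigma+1}$ satisfies $\Phi_\sigma$ for every $\sigma$ in all but a $1/Z$ fraction of the copies. Acquiring $\omega$ costs surprisal at least $\Gamma\,\mathrm{weight}(\omega)/2$, so the average weight of $A^i_{S+1}$ is at most $R/4$. Hence, on $\mathcal E$, at least half of the copies are good.

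*Step 4: A good copy gives a prover.* Fix a copy $i$, a stage $\sigma$, and indices $\iota_1,\dots,\iota_J\in[16R]$. We define a prover that simulates the observer. It reads rare features as needed and generates all other features privately, except for the $J$ coins on the path to $\sigma$.

At time $\tau_{\sigma(j)}$, before generating that block, the prover considers the list under $A^i_{\sigma(j)}$ of the depth-$(j-1)$ table on the path. It sends the $j$th message of the $\iota_j$th entry, in lexicographic order. It then receives coin $j$ from the verifier and places it in the block. If several rounds have the same $\sigma(j)$, it plays them consecutively. It sends a default message if an entry is missing. It abandons the simulation after a collision, or before its volume would exceed $m^9$.

Until it is abandoned, this simulation has the same law as the observer's run. On $\mathcal E$, its volume is at most $m^9/2+rSm^7\le m^9$. By Lemma 4(b), if $\mathcal E$ holds and $i$ is good, then the prover is accepted for some choice of $\sigma$ and $\iota_1,\dots,\iota_J$. Lemma 3(b) gives

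$$\Pr[\mathcal E\text{ and }i\text{ is good}]\le S(16R)^J\cdot O(r/m)=o(1),$$

uniformly in $i$. Averaging over $i$ and applying Step 3 yields $\Pr[\mathcal E]=o(1)$. □

### 4.3. Proof of Theorem 2

Given $\varphi$, apply Theorem 1 and run the supposed algorithm up to its time bound, which is $2^{|\varphi|^{o(1)}}$. Reject unless it returns a tree with at most $s'$ leaves. The error of that tree is a sum of Gaussian measures of boxes, one for each pair of oppositely labeled leaves of the tree and of $f$. We can therefore approximate it within $\epsilon/4$ in time polynomial in the two descriptions. Accept if the estimate is at most $1/2-3\epsilon/2$.

Satisfiable formulas are accepted with probability at least $2/3$, and unsatisfiable formulas are never accepted. This contradicts Assumption 1. □

## 5. Discussion

**Other input models.** A single Gaussian is the simplest mixture allowed by BBK. Lemma 1 applies equally to any independent continuous features with efficiently computable quantiles. The proof also applies directly to independent binary features with biases $1/2$, $q$ and $p$.

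**Penalized objectives.** Consider minimizing the error plus a penalty of $\epsilon/s$ per leaf. In Theorem 1, the optimum is at most $2\epsilon$ in the first case and at least $1/2-\epsilon$ in the second. Under Assumption 1, this objective therefore has no constant-factor approximation in quasi-polynomial time.

**Limitations.** Our blackboxes are artificial, and the result is asymptotic and worst-case. It does not apply when the blackbox is exactly an $s$-leaf tree. Assumption 1 is stronger than $\mathsf P\ne\mathsf{NP}$, and we need it because the reduction takes subexponential time. Finally, the exponent $2^{(\log\log s)^c}$ is smaller than every positive power of $\log s$.

## 6. Conclusion

Sampling from a fitted Gaussian model removes the statistical obstacle to tree extraction. We have shown that, under randomized ETH, a computational obstacle remains in the worst case. It persists with quasi-polynomial time, full access to the blackbox, and any polynomial increase in the number of leaves. A natural next question is whether the lower bound extends to $s^{(\log s)^{\Omega(1)}}$ leaves, which is the scale of the guarantees for greedy induction discussed in §1.2.

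## References

S. Aaronson, S. Ben-David, R. Kothari. Separations in query complexity using cheat sheets. *STOC*, 2016.

S. Allen, L. Hellerstein, D. Kletenik, T. Ünlüyurt. Evaluation of monotone DNF formulas. *Algorithmica*, 2017.

S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *JACM*, 1998.

L. Barto, M. Kozik. Combinatorial gap theorem and reductions between promise CSPs. *SODA*, 2022.

H. Bastani, O. Bastani, C. Kim. Interpreting predictive models for human-in-the-loop analytics. Working paper.

G. Blanc, J. Lange, L.-Y. Tan. Provable guarantees for decision tree induction: the agnostic setting. *ICML*, 2020.

G. Blanc, J. Lange, M. Qiao, L.-Y. Tan. Properly learning decision trees in almost polynomial time. *JACM*, 2022.

I. Dinur. The PCP theorem by gap amplification. *JACM*, 2007.

U. Feige, J. Kilian. Two-prover protocols: low error at affordable rates. *SIAM J. Comput.*, 2000.

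J. Kilian. A note on efficient zero-knowledge proofs and arguments. *STOC*, 1992.

C. Koch, C. Strassle, L.-Y. Tan. Properly learning decision trees with queries is NP-hard. *FOCS*, 2023a.

C. Koch, C. Strassle, L.-Y. Tan. Superpolynomial lower bounds for decision tree learning and testing. *SODA*, 2023b.

C. Koch, C. Strassle, L.-Y. Tan. Superconstant inapproximability of decision tree learning. *COLT*, 2024a.

C. Koch, C. Strassle, L.-Y. Tan. Fast decision tree learning solves hard coding-theoretic problems. arXiv:2409.13096, 2024b.

C. Lund, L. Fortnow, H. Karloff, N. Nisan. Algebraic methods for interactive proof systems. *JACM*, 1992.

P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

R. Richardson, J. Kilian. On the concurrent composition of zero-knowledge proofs. *EUROCRYPT*, 1999.

A. Soltani Moakhar, F. Ghahremani, K. Banihashem, M. Hajiaghayi. Decision tree learning on product spaces. arXiv:2605.12983, 2026.

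# Appendix

## A. Proof of Lemma 3

**Part (a).** Extend a satisfying assignment to $w_1\in\mathcal G_1$, and let $w_{t+1}=w_t|_{X_t=\alpha_t}$. In each cell $(t,\alpha,b)$, the prover reads the graph of $w_t|_{X_t=\alpha}$ and declares its occupied classes as $D(t,\alpha,b)$. By a Chernoff bound, all these sets have size at most $2m^2$ with probability $1-e^{-\Omega(m^2)}$.

The prover reads each sampled cell once it is chosen. It answers each demand at level $t$ with a claim that $w_t$ satisfies, and it sends $w^*=w_{r+1}$. This is possible because an undeclared occupied class of the cell $(t,\alpha_t,b_t)$ is not on the graph of $w_{t+1}$. Each $L_t$ has at most $m^2+2rm^9\le m^{10}$ claims. The total volume is at most $2rm^7$.

**Part (b).** Fix the prover's private randomness.

*Watch lists.* A polynomial $g\in\mathcal G_{t+1}$ joins the *watch list* of cell $(t,\alpha,b)$ at the first moment when at least half of its graph there has been read, provided the volume read in that cell is then at most $m^5$. By the Schwartz–Zippel lemma, distinct graphs overlap in volume at most $r/m^6$. By Lemma 2, each watch list has at most $4m^5$ entries.

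Let time $t$ be the moment when the sets $D(t,\cdot,\cdot)$ are sent, and let time $r+1$ be the moment when $w^*$ is sent. For $t\le r$, call $g\in\mathcal G_t$ a *candidate at level $t$* if, for at least $m$ values $\alpha\in\mathbb F_0$, the polynomial $g|_{X_t=\alpha}$ is on the watch list of some cell $(t,\alpha,b)$ at time $t$. Since $m$ restrictions determine $g$, there are at most $(4m^{12})^m=e^{o(m^2)}$ candidates. The only candidate at level $r+1$ is $w^*$.

We show that, outside events of total probability $O(r/m)$, acceptance implies the following statement for every $t\le r+1$:

$$(*_t)\qquad\text{every candidate at level }t\text{ violates a demand at level }t.$$

Statement $(*_{r+1})$ contradicts acceptance, so this proves the lemma.

*Base case.* The level-1 candidates are fixed before the clauses are drawn. Each defines an assignment, in which $z$ is true if $g(z)=1$. This assignment violates at least a $\gamma/2$ fraction of the clauses, and $g$ violates the demand of every such clause. So $(*_1)$ fails with probability at most $e^{o(m^2)}e^{-\gamma m^2/2}$.

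*Inductive step.* Suppose that $(*_t)$ holds and that $L_t$ answers all demands at level $t$. Then no candidate satisfies all of $L_t$.

Call $\alpha$ *bad* if some $g$, on the watch list of a cell $(t,\alpha,b)$ at time $t$, has $g(z)=u(\alpha)$ for all $(z,u)\in L_t$. There are fewer than $m$ bad values. Otherwise, interpolating through $m$ of them would give a candidate that satisfies $L_t$. The bad set is determined before $\alpha_t$ is drawn. Hence the probability that it has fewer than $m$ elements and contains $\alpha_t$ is at most $1/m$, and we exclude this event.

At time $t+1$, at most $m^4$ cells have read volume above $m^5$. The coin $b_t$ is drawn afterward, so $C=(t,\alpha_t,b_t)$ is such a cell with probability at most $1/m$. We exclude this event. We also exclude the event that $C$ contains more than $2m^9$ ones, which has probability $e^{-\Omega(m^9)}$. The sample of $C$ then contains all its occupied classes.

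Let $g$ be a candidate at level $t+1$. There are three cases.

1. $g$ was on the watch list of $C$ at time $t$. Since $\alpha_t$ is not bad, $g$ violates a demand $g(z)=u(\alpha_t)$.
2. $g$ joined that list between times $t$ and $t+1$. When it joined, at least one third of its graph was unread.
3. $g$ is not on that list at time $t+1$. At that time, more than half of its graph is unread.

In cases 2 and 3, the set $D(C)$ is already fixed at the stated moment, and its classes have volume $o(1)$. So the graph has unread volume at least $1/4$ outside $D(C)$. Given the prover's view at that moment, this part contains no one with probability at most $e^{-m^2/4}$.

For case 2, take a union bound over all cells and all $j\le4m^5$, applied to the $j$th polynomial to join the cell's list, with ties broken in a fixed order. Its joining time is a stopping time. For case 3, take a union bound over all cells and all candidates, which are determined at time $t+1$. The total failure probability is $e^{-\Omega(m^2)}$.

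Outside this failure event, the graph of $g$ in $C$ contains an undeclared occupied class, and $g$ violates the resulting demand. This proves $(*_{t+1})$. Each level excludes probability $O(1/m)$. □

## B. Proof of Lemma 4

### B.1. Checking Two Tables

**Lemma 6.** *(a) If $P(Y,Y')$ holds, then $\Psi_P$ is satisfied by the table resources of $E(Y)$ and $E(Y')$, together with proof resources of total mass $k$.*

*(b) Suppose $A$ satisfies $\Psi_P$ and its proof resources for $\Psi_P$ have mass at most $R^2$. Then $P(Y,Y')$ holds for some $Y$ on the first table's list and some $Y'$ on the second table's list.*

*Proof.* For (a), extend the two codewords to a satisfying assignment, and take the proof resources that agree with it. Each tuple length contributes mass 1.

For (b), draw $c_1,\dots,c_k$ independently and uniformly. Draw $(\beta_1,\dots,\beta_k)$ uniformly from the distinct tuples whose required resources lie in $A$. The requirements are symmetric, so the pairs $(c_i,\beta_i)$ are exchangeable. Independently choose a uniform slot in each $c_i$. Let $v_i$ be its variable and $a_i$ its value under $\beta_i$. Write

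$$W_j=(v_{\le j},a_{\le j}),\qquad H_j=H(a_{\le j}\mid v_{\le j}),$$

where $H$ denotes Shannon entropy.

The proof resource $W_j$ lies in $A$. The expected number of value tuples that $A$ provides for $v_{\le j}$ is at most $R^2$. By Jensen's inequality, $H_j\le2\lambda$.

The constraints $c_{j+1},\dots,c_k$ are independent of one another and of $v_{\le j}$. Hence

$$\sum_{i>j}I(W_j;c_i)\le I(W_j;c_{>j})\le H_j\le2\lambda.$$

By exchangeability, $I(W_j;c_{j+1})\le4\lambda/k$ for $j<k/2$. The chain rule and data processing give

$$H(a_{j+1}\mid v_{j+1},W_j)=H_{j+1}-H_j+I(a_{\le j};v_{j+1}\mid v_{\le j})\le H_{j+1}-H_j+4\lambda/k.$$

Summing over $0\le j<k/2$ shows that the left side is at most $8\lambda/k$ for some such $j$. Therefore $W_j$ has a value $w$ for which

$$H(a_{j+1}\mid v_{j+1},W_j=w)+\mathrm{KL}\big(c_{j+1}\mid W_j=w\ \big\|\ \text{uniform}\big)\le\zeta:=12\lambda/k=6/\lambda^3.$$

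Condition on $W_j=w$. Assign to each variable $v$ the most likely value $\chi(v)$ of $a_{j+1}$ given $v_{j+1}=v$, choosing arbitrarily if this event is impossible. One minus the largest probability of a distribution is at most its entropy. So $a_{j+1}\ne\chi(v_{j+1})$ with probability at most $\zeta$. The slot is still uniform and independent of $(c_{j+1},\beta_{j+1})$. Thus $\beta_{j+1}$ agrees with $\chi$ on all five slots with probability at least $1-5\zeta$.

Call a constraint *sound* if $\chi$ satisfies its clause and $A$ contains the two table resources specified by $\chi$. We have shown that $c_{j+1}$ is sound with conditional probability at least $1-5\zeta$. By Pinsker's inequality, a uniform constraint is sound with probability at least $1-5\zeta-\sqrt\zeta=1-o(1/\lambda)$.

By Fact 2, the input part of $\chi$ is within relative distance $o(1/\lambda)$ of a pair $(E(Y),E(Y'))$ satisfying $P$. Each symbol has $3\lambda$ bits, so $\chi$ agrees with each codeword in a $1-o(1)$ fraction of positions. In each table, $A$ contains $(e,\chi(e))$ for a $1-o(1)$ fraction of positions $e$. Hence $Y$ and $Y'$ are on the respective lists. □

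### B.2. The Schedule

**Part (a).** For a stage with transcript $Y$, take the resources of $E(Y^{(j)})$ in the depth-$(j-1)$ table, for each $j$. Stages that share a table take the same codeword there. So each depth contributes weight 1.

For every $e$ and $j$, also take the proof resources given by Lemma 6(a) with $a=E(Y)_e$. These have weight $1/S$ per stage. The total is $J+1$.

**Part (b).** Define the *load* of a depth-$j$ table to be $K^j$ times the weight of its resources in $A_{S+1}$. Define the load of a stage to be $S$ times the weight of its proof resources in $A_{S+1}$. Along the path to a uniform stage, the expected sum of the loads is at most $R$. With probability at least $3/4$, every load on the path is therefore at most $4R$.

By Lemma 2, a table of load at most $4R$ never has more than $16R$ entries on its list. Say that this list *grows during a child* if it differs between $A_{\sigma_1}$ and $A_{\sigma_2+1}$, where $\sigma_1,\dots,\sigma_2$ are the stages below that child. This happens for at most $16R$ of the node's $K$ children. So the random path takes such a child, at some node of load at most $4R$, with probability at most $16RJ/K=o(1)$.

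Fix a stage $\sigma$ whose path has all loads at most $4R$ and takes no such child. For each $j$, its depth-$(j-1)$ table has the same list under $A_{\sigma+1}$ as under $A_{\sigma(j)}$.

Consider the list at depth $J-1$. Its codewords have pairwise distinct symbols at all but a $(16R)^2\cdot2/R^3=o(1)$ fraction of positions $e$. Moreover, for at least half of the positions $e$, the proof resources in $A_{\sigma+1}$ belonging to $(e,\cdot,\cdot)$ have total mass at most $8RJk\le R^2$. Choose $e$ with both properties.

Since $A_{\sigma+1}$ satisfies $\Phi_\sigma$, there is a symbol $a$ for which it satisfies $\Psi_{P_{e,a,j}}$ for all $j$. For each $j$, Lemma 6(b) gives an accepted transcript $Y_j$ on the depth-$(J-1)$ list such that $E(Y_j)_e=a$ and $Y_j^{(j)}$ is on the depth-$(j-1)$ list. By the choice of $e$, all the $Y_j$ are equal. Their common value is the required transcript. □

## C. Proof of Lemma 5

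A gate feature named $(\sigma,h_\sigma,g,i,\xi)$ *quotes* $\xi$ for the instance $(g,i)$. A feature of the coin block $(\sigma+1,h_\sigma,\xi)$ quotes $\xi$ for the root of the formula determined by $h_\sigma$. Quoting a string for an AND instance also quotes the corresponding substrings for its children. An instance is *exposed* once $T$ reads a feature that quotes its key.

We first show that, with probability $1-o(1)$, the following statements hold for all stages, all possible histories and all instances.

1. When a leaf instance is exposed, its resource has been acquired in that copy.
2. When an OR instance is exposed, $T$ has read at least one of the two live features for all but at most $Z^8$ indices $i'$.

Fix an instance and $j\le2^m$, and consider the $j$th non-rare read of $T$. It quotes at most one string for this instance.

For a leaf instance, the block has at least $Z^2$ features. If at least half are unread, then the quoted string is correct with conditional probability at most $2^{-Z^2/2}$.

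For an OR instance $(g,i)$, condition on all features except the gate features of its child instances $(g_b,ii')$. This fixes the children's keys, and hence which features are live. The unread live features remain independent with bias $q$. If more than $Z^8$ pairs are entirely unread, then the quoted string is correct with conditional probability at most $(1-q^2)^{Z^8}\le e^{-Z^2}$.

There are at most $S\cdot2^Z\cdot Zn^D\cdot2^m=2^{O(Z)}$ choices of stage, history, instance and $j$. A union bound establishes both statements.

Assume that they hold. Let $|g|$ be the number of gates in the subformula rooted at $g$. We claim that, once $(g,i)$ is exposed, the acquired resources satisfy this subformula in all but a $|g|Z^8/n$ fraction of the copies that extend $i$. The proof is by induction on $g$.

- For a leaf, this is statement 1.
- For an AND gate, all child instances are exposed, and we add their exceptional fractions.
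- For an OR gate, reading a live feature exposes the corresponding child instance. By statement 2, all but a $Z^8/n$ fraction of the indices $i'$ have an exposed child instance, and we apply the inductive bound to it.

Reading a feature of true block $\sigma+1$ exposes the root of $\Phi_\sigma$. The exceptional fraction is at most $Z\cdot Z^8/n=Z^{-2}$. □
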